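# A complete rewriting calculus for nonsmooth automatic differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two programs for the same nonsmooth function may receive different derivatives from automatic differentiation. We determine the rewritings which preserve both the function and the computed derivative at every input. For ReLU networks, four identities generate them all. With products, two more identities and one cancellation rule are complete, at every order of differentiation. The first order calculus extends to exponentials and logarithms, relative to the true inequalities between functions. We also prove that cancellation cannot be replaced by identities in a bounded number of variables.

## 1 Introduction

Numerical programs are constantly rewritten by their authors and by compilers: layers are merged, operations are reordered, dead units are removed. For smooth programs, a rewriting which preserves the function also preserves the output of automatic differentiation (AD). This fails for nonsmooth programs [11, 13], and Bolte and Pauwels [5, Theorem 1] showed that AD induces no nontrivial operator on functions. We ask which rewritings AD does tolerate.

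### 1.1 When may a program be rewritten?

**Some simplifications change the gradient, others do not:** We use the convention $\mathrm{relu}'(0)=0$. The three programs
$$\mathrm{relu}(x)-\mathrm{relu}(x-1),\qquad \mathrm{relu}(x-\mathrm{relu}(x-1)),\qquad 1-\mathrm{relu}(1-\mathrm{relu}(x))$$
all clip $x$ to $[0,1]$. AD returns the indicator of $(0,1]$ for the first two, and that of $(0,1)$ for the third. The basic example of [5] is
$$\mathrm{zero}(x)=x-\mathrm{relu}(x)+\mathrm{relu}(-x),$$
which computes $0$ but has AD derivative $1$ at the origin.

**A quotient between programs and functions:** Call two programs *AD-equivalent* if they have the same value and the same AD gradient at every input. This is the coarsest identification of programs on which evaluation and AD are both defined. It is a condition at all points of $\mathbb R^p$, including those where many nonsmooth units tie at once. Can it be generated by a short list of rules?

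**What is lost is the commutativity of the maximum:** Set
$$x\vee y=x+\mathrm{relu}(y-x).$$
This program computes a maximum, and at a tie AD follows its first argument. One has $x\vee y-y\vee x=\mathrm{zero}(x-y)$, so the arguments may not be exchanged. The following identities survive:

- **(R1)** $\mathrm{relu}(\lambda x)=\lambda\,\mathrm{relu}(x)$ for real $\lambda\ge0$;
- **(R2)** $\mathrm{relu}(-\mathrm{relu}(x))=0$, equivalently $(x\vee y)\vee x=x\vee y$;
- **(R3)** $(x\vee y)\vee z=x\vee(y\vee z)$;
- **(R4)** $\mathrm{relu}(x\vee1)=x\vee1$.

**Theorem 1 (Four rules suffice for ReLU networks).** *Two ReLU networks are AD-equivalent if and only if one can be rewritten into the other using linear algebra and (R1)–(R4). For networks without biases, (R1)–(R3) suffice.*

### 1.2 Contribution and related work

**A complete calculus:** Training differentiates with respect to weights, so it involves products, and usual losses involve $\exp$ and $\log$. Theorems 2 and 3 extend the calculus to these operations. No further identity between functions can be added without reducing it to equality of functions (Corollary 1).

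**An obstruction specific to AD:** With products, one of our rules is conditional. This is unavoidable. Even when all inequalities between functions are granted, a complete set of identities for programs with $p$ inputs needs $\Omega(p)$ variables (Theorem 4).

**Related work:** The theory of nonsmooth AD describes the output of AD on a given program. It is a selection gradient [5], a selection of a conservative field [6, 18, 23], and a gradient almost everywhere [5, 16]. These results do not say when two programs have the same output. In the smooth case, Plotkin [20] gives a complete equational theory of differentiation, and the language of [1] leaves conditionals undefined at ties.

Completeness results are known for equality of *functions*. For ReLU networks they come from vector lattices [3] or many-valued logic [26]. With products, Isbell [12] showed that no finite list of identities suffices. His obstruction disappears once true inequalities are granted, whereas that of Theorem 4 remains. We know of no earlier completeness theorem for AD-equivalence of nonsmooth programs. Appendix A credits the algebraic tools.

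**Notations:** As in [5], $\mathcal F(P)$ is the function computed by a program $P$. We abbreviate $\mathrm{relu}$ to $\rho$. In a vector lattice, $a_+$ and $a_-$ are the positive and negative parts of $a$, and $\wedge$ is the infimum. Proofs are in the appendices.

## 2 Programs and AD-equivalence

Sharing intermediate results affects neither values nor AD, so we identify a program with its unfolded expression. Arithmetic is exact and the number $p$ of inputs is fixed.

**Definition 1 (Three classes of programs).**

- $\mathcal P_{\rm lin}$, the *ReLU networks*, are built from the inputs and real constants by sums, multiplications by real constants, and $\rho$. A network is *without biases* if it has no additive constants.
- $\mathcal P_{\rm pol}$ also allows products.
- $\mathcal P_{\log\exp}$ also allows $\exp P$, and $\log P$ provided that $\mathcal F(P)>0$ on $\mathbb R^p$.

The last class contains division by nowhere vanishing programs, as $1/P=P\exp(-\log P^2)$.

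A *branch* of $P$ replaces each occurrence of $\rho$ by the identity or by $0$. The branch followed at $x$ uses the identity exactly where the argument is positive at $x$. AD returns the gradient of this branch, which is the selection gradient of [5].

**Definition 2 (AD-equivalence).** For an integer $r\ge0$, write $P\simeq_rQ$ if, at every $x\in\mathbb R^p$, the branches followed by $P$ and $Q$ have the same derivatives at $x$ of orders $0,\dots,r$. We write $\simeq$ for $\simeq_1$.

**Remark:** Other tie conventions are covered by translation. A ReLU with slope $s$ at the origin is $\rho+s\,\mathrm{zero}$. A maximum which splits the gradient evenly is $(x\vee y+y\vee x)/2$.

**Definition 3 (Derivations).** An *instance* of an identity substitutes programs for its variables, in such a way that both sides are programs. An equality is *derivable* from a list of rules if it belongs to the smallest congruence on programs which contains all instances of the listed identities and is closed under the listed conditional rules.

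The following *smooth rules* are always included: the vector space axioms for $\mathcal P_{\rm lin}$; the axioms of commutative unital $\mathbb R$-algebras for the other two classes; and, for $\mathcal P_{\log\exp}$,
$$\exp(x+y)=\exp x\,\exp y,\qquad \exp c=e^c\ \ (c\in\mathbb R),\qquad \exp\log x=x.$$

**Example:** ReLU may be exchanged with max-pooling. Indeed $\rho(x)=0\vee x$, so (R2) and (R3) give
$$\rho(x)\vee\rho(y)=0\vee x\vee0\vee y=0\vee x\vee y=\rho(x\vee y).$$

## 3 A calculus for AD-equivalence

### 3.1 Ghosts and gates

The rules contain no case distinction, while AD is defined by cases. The next two propositions recover the cases from the rules.

**Definition 4 (Skew vector lattice).** A *skew vector lattice* is a real vector space $A$ with a map $\rho$ satisfying (R1)–(R3). Its *ghosts* are the elements of
$$N=\{n\in A:\rho(n)=\rho(-n)=0\}.$$

For programs modulo $\simeq$, the ghosts are the programs computing the zero function.

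**Proposition 1 (Gates).** *The set $N$ is a subspace and $L=A/N$ is a vector lattice. Writing $\bar z$ for the class of $z$, one has $\overline{\rho(z)}=\bar z_+$, and $\rho(z)=0$ if and only if $\bar z\le0$. There are linear projections $\pi_e:N\to N$, indexed by $e\ge0$ in $L$, such that*
$$\rho(z+n)=\rho(z)+\pi_{\bar z_+}n\qquad(z\in A,\ n\in N),\tag{1}$$
$$\pi_0=0,\quad \pi_{\lambda e}=\pi_e\ \ (\lambda>0),\quad \pi_{e\wedge e'}=\pi_e\pi_{e'},\quad \pi_{e+e'}=\pi_e+\pi_{e'}-\pi_e\pi_{e'}.\tag{2}$$

For programs, the gate $\pi_e$ multiplies the AD gradient of a ghost by the indicator of $\{e>0\}$.

**Proposition 2 (Freezing the branches).** *For each nonzero ghost $t$ there are a subspace $I$ with $t\notin I$, and a total vector space order on $D=A/(I+N)$, such that, modulo $I$,*
$$\rho(z)\equiv z\ \text{ if $z$ is positive in $D$},\qquad \rho(z)\equiv0\ \text{ otherwise}.\tag{3}$$

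### 3.2 Products and higher derivatives

For order $r$ we add:

- **(R5)** $\rho(x\,\rho(y))=\rho(x)\rho(y)$;
- **(R6)** $\mathrm{zero}(x)^{r+1}=0$;
- **(Cancel)** from $\rho(x)\,y=0$, infer $\rho(\rho(x)+y)=\rho(x)+\rho(y)$.

The premise of (Cancel) must itself have been derived. The rule expresses that the factor $\rho(x)$ can be cancelled wherever it is positive.

**Theorem 2 (Completeness with products).** *Let $P,Q\in\mathcal P_{\rm pol}$ and $r\ge0$. Then $P\simeq_rQ$ if and only if $P=Q$ is derivable from (R1)–(R6) and (Cancel).*

The order of differentiation enters only through the exponent in (R6). Functions satisfy $\mathrm{zero}=0$, backpropagation satisfies $\mathrm{zero}^2=0$, and second order AD satisfies $\mathrm{zero}^3=0$.

### 3.3 Exponentials and logarithms

Take $r=1$ and add:

- **(R7)** $\exp(x\vee y)=\exp x\vee\exp y$;
- **(R8)** $\exp(\mathrm{zero}(x))=1+\mathrm{zero}(x)$;
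- **(Prune)** $\rho(P)=0$ for each program $P$ with $\mathcal F(P)\le0$ on $\mathbb R^p$.

**Theorem 3 (Completeness for log-exp programs).** *Let $P,Q\in\mathcal P_{\log\exp}$. Then $P\simeq Q$ if and only if $P=Q$ is derivable from (R1)–(R8), (Cancel) and (Prune).*

**Remark:** (Prune) removes dead units. Its side condition concerns functions only, so Theorem 3 is a completeness theorem *relative* to inequalities between functions. An effective complete system without such an oracle would decide whether a log-exp constant built from rationals is zero. This is known to be possible under Schanuel's conjecture [21]. Theorem 3 uses no conjecture.

## 4 Sharpness of the calculus

### 4.1 No identity can be added

**Corollary 1 (Nothing lies between AD and functions).** *In any of the three classes, with $r=1$, let $S,T$ be programs with $\mathcal F(S)=\mathcal F(T)$ and $S\not\simeq T$. If the identity $S=T$ is added to the calculus, any two programs computing the same function become derivably equal.*

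Thus a single unsafe identity, whichever it is, already brings back the impossibility result of [5, Theorem 1].

### 4.2 Cancellation cannot be replaced by small identities

Call an identity *valid* if its two sides have the same value and the same AD gradient wherever both are defined. Let the input consist of three $d\times d$ matrices, so that $p=3d^2$. With Frobenius norms, set
$$P_d=\mathrm{zero}\Big(\|XY\|^2+\|YZ\|^2+\|ZX\|^2+\mathrm{zero}(\operatorname{tr}XYZ)\Big).$$

**Theorem 4 (Small identities are incomplete).** *Let $d\ge4$ be even. Then $P_d\simeq0$. However, $P_d=0$ is not derivable, even within $\mathcal P_{\log\exp}$, from the union of:*

- *all valid identities without $\rho$, in any number of variables;*
- *all instances of (Prune);*
- *all valid identities in fewer than $p/18$ variables.*

The cubic $\operatorname{tr}XYZ$ vanishes to second order on the set $XY=YZ=ZX=0$, but it is not a sum of products of polynomials vanishing there. This is the gap between the symbolic and the ordinary square of an ideal [9]. The rule (Cancel) closes it.

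## 5 Conclusion

The rewritings which preserve nonsmooth AD admit a short, complete description. For ReLU networks it consists of identities. With products it requires a conditional rule.

Our results concern exact arithmetic, and nonsmooth primitives expressible through ReLU. We do not treat arbitrary elementary selections as primitives, and we give no bound on the length of derivations. Higher order AD with $\exp$ and $\log$ is also left open.

## Broader impact

In exact arithmetic, the rules provide certificates that a program transformation leaves gradients unchanged. These certificates cover ties, such as those created by zero initialization, which almost everywhere results leave out.

## A Further discussion and auxiliary results

Noncommutative joins appear in skew lattices [17] and in semifields with noncommutative addition [24]. The passage to a commutative quotient, in Step 1 of Proposition 1, is the standard one for idempotent semigroups. Lemma 3 is due to Ax [2], and its use to construct derivations compatible with $\exp$ follows Kirby [14]. The computation of quadrics in Lemma 4 follows the method of [15, Lemma 5].

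We use the following published results.

**(F1)** An identity of vector lattices which holds in $\mathbb R$ holds in every real vector lattice (Birkhoff; see [3]).

**(F2)** A commutative *$f$-ring* is a lattice-ordered commutative ring in which $a\wedge b=0$ and $c\ge0$ imply $ca\wedge b=0$. It satisfies $|a|^2=a^2$. If it has no nonzero nilpotents, it is a subdirect product of totally ordered domains [4, Chapter 9]. By Tarski's transfer principle, a universal semialgebraic statement true in $\mathbb R$ holds in every totally ordered domain containing $\mathbb R$.

**(F3)** If a local $\mathbb R$-algebra has a nilpotent maximal ideal, the map onto its residue field has an $\mathbb R$-algebra section [19, Theorems 26.9 and 28.3].

**(F4)** The structure $\mathbb R_{\exp}$ is o-minimal [25]. Its definable sets are finite unions of connected analytic manifolds, and its definable functions of one variable are eventually bounded by an iterate of $\exp$ [8]. A positive globally subanalytic function of $\tau$ is equivalent, as $\tau\downarrow0$, to $c\tau^\alpha$ with $c>0$ and $\alpha\in\mathbb Q$ [7].

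**(F5)** Let $F\supset\mathbb R$ be a field, and let $c_i\in\mathbb R$ be linearly independent over $\mathbb Q$. If $\sum_i c_i\,dw_i/w_i=dw$ in the space $\Omega_{F/\mathbb R}$ of Kähler differentials, then every $w_i$ is algebraic over $\mathbb R$ [2], [22, Proposition 4].

**(F6)** A linear space of real $d\times d$ matrices of rank at most $s$ has dimension at most $ds$ [10].

## B The structure of skew vector lattices

**Proof of Proposition 1:**

*Step 1: the quotient.* The operation $\vee$ is associative and idempotent, and it commutes with translations and nonnegative dilations. Write $x\preceq y$ if $y\vee x=y$, that is, if $\rho(x-y)=0$. This relation is reflexive, and invariant under translations and nonnegative dilations. It is transitive, since $x\preceq y\preceq z$ gives
$$z\vee x=z\vee y\vee x=z\vee y=z.$$

By (R2) and idempotence, $x\vee y$ is an upper bound of $x$ and $y$. If $z$ is another one, then $z\vee x\vee y=z$, so $x\vee y\preceq z$. Hence $N=\{n:0\preceq n\preceq0\}$ is a subspace, and $L$ is a vector lattice with the stated properties. In particular $\mathrm{zero}(z)\in N$ for all $z$, and $\mathrm{zero}(n)=n$ for $n\in N$.

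*Step 2: three formulas.* Put $\sigma(z)=\rho(z)-z$. Rule (R3) for the triple $(0,z,z+y)$ reads
$$\rho(z+\rho(y))=\rho(z)+\rho(y-\sigma(z)).\tag{4}$$
Taking $z=0$ shows that $K=\rho(A)$ is the set of fixed points of $\rho$. Taking $z\in K$ shows that $K+K\subset K$. So $K$ is a convex cone.

If $\bar z\le\bar w$, then $\rho(z-w)=0$, and (4) for the pair $(z-w,w)$ gives
$$\rho(z+\sigma(w))=\rho(z)\qquad(\bar z\le\bar w).\tag{5}$$
If $k\in K$ and $\bar k\le\bar z_+$, the class of $k-\sigma(z)$ is $\bar k-\bar z_-\le\bar z$. Then (5) gives $\rho(k-\sigma(z))=\rho(k)=k$, and (4) gives
$$\rho(z+k)=\rho(z)+k\qquad(k\in K,\ \bar k\le\bar z_+).\tag{6}$$

*Step 3: the projections.* Fix $e\ge0$ and let $A_e=\{w:\bar w=e\}$. Let $M_e\subset N$ be the span of the $\sigma(w)$ with $w\in A_e$.

The ghosts $m$ such that $\rho(z+m)=\rho(z)$ for all $z$ with $\bar z\le e$ form an additive group. By (5), this group contains $\lambda\sigma(w)=\sigma(\lambda w)$ for all $\lambda\ge1$ and $w\in A_e$. It therefore contains $M_e$.

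The convex set $K\cap A_e$ meets each coset of $M_e$ in $A_e$ exactly once. Indeed, $\rho(w)=w+\sigma(w)$ gives existence, and the invariance just proved gives uniqueness.

Fix $k\in K\cap A_e$ and put $N_e=(K\cap A_e)-k$. The inverse of the bijection $N_e\to N/M_e$ preserves $0$ and convex combinations, so it is linear. Thus $N=N_e\oplus M_e$. Let $\pi_e$ be the projection onto $N_e$ along $M_e$.

Suppose $\bar z_+=e$. We already have (1) for $n\in M_e$. For $n\in N_e$, both $k$ and $k+n$ lie in $K\cap A_e$. Two uses of (6) give
$$\rho(z+n)+k=\rho(z+n+k)=\rho(z)+k+n.$$
Combining the two cases proves (1).

*Step 4: the relations.* The first two relations in (2) follow from (1) and (R1).

In (4), take $\bar y=e'$ and $\bar z=e-e'$, and add a ghost to $y$. By (1),
$$\pi_e\pi_{e'}=\pi_{e'-(e'-e)_+}=\pi_{e\wedge e'}.$$
In particular the projections commute. Next take $\bar z=e$ and $\bar y=e'$, and add a ghost to $z$. This gives $\pi_{e+e'}=\pi_e+\pi_{e'}(\mathrm{id}-\pi_e)$. $\square$

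**Proof of Proposition 2:** The $\pi_e$ generate a Boolean algebra of commuting projections, and $e\mapsto\pi_e$ is monotone by (2). The projections which kill $t$ form a proper ideal. Choose an ultrafilter $\mathcal U$ disjoint from this ideal, and set
$$N_0=\{n\in N:\beta n=0\text{ for some }\beta\in\mathcal U\},\qquad K_0=\{k\in K:\pi_{\bar k}\notin\mathcal U\},$$
$$I=N_0+K_0-K_0.$$
The set $N_0$ is a subspace and, by (2), $K_0$ is a convex cone. So $I$ is a subspace.

Suppose $k,k'\in K_0$ have the same class $e$. By (1), $k=\rho(k)=k'+\pi_e(k-k')$. So $k-k'$ is killed by $\mathrm{id}-\pi_e\in\mathcal U$. Hence
$$I\cap N=N_0,\tag{7}$$
and $t\notin I$.

The image of $I$ in $L$ is the lattice ideal $\{a:\pi_{|a|}\notin\mathcal U\}$. Since $\pi_{a_+}\pi_{a_-}=0$, the quotient $D$ is totally ordered, and
$$a>0\text{ in }D\iff\pi_{a_+}\in\mathcal U.\tag{8}$$

If $z$ is not positive in $D$, then $\rho(z)\in K_0$. If it is positive, then $\rho(-z)\in K_0$. Moreover, (4) with $y=-z$, together with (R2), gives
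$$\rho(\rho(z)+\mathrm{zero}(z))=\rho(z+\rho(-z))=\rho(z).$$
By (1), $\pi_{\bar z_+}\mathrm{zero}(z)=0$, so $\mathrm{zero}(z)\in N_0$. Therefore $z-\rho(z)=\mathrm{zero}(z)-\rho(-z)\in I$. $\square$

From now on, $K$, $\mathcal U$, $I$ and $D$ denote the objects constructed above. If (R4) holds, substituting $1-z$ for $x$ gives $1+\sigma(z)\in K$. Taking $z=0$, then $z\in N$, and writing $z=(1+\rho(z))-(1+\sigma(z))$, we obtain
$$1\in K,\qquad \pi_1=\mathrm{id},\qquad A=K-K.\tag{9}$$

**Lemma 1 (Products).** *Let $A$ be a commutative unital $\mathbb R$-algebra satisfying (R1)–(R6) and (Cancel).*

1. *$N$ is an ideal, $N^{r+1}=0$, and $L$ is an $f$-ring without nonzero nilpotents.*
2. *Each $\pi_e$ is $A$-linear, and $\pi_{ee'}=\pi_e\pi_{e'}$.*
3. *$I$ is an ideal, $D$ is a totally ordered domain, and $st\notin I$ whenever $s$ is nonzero in $D$.*

**Proof:** (i) By (R5), multiplication by $k\in K$ commutes with $\rho$. So $kK\subset K$ and $kN\subset N$, and $N$ is an ideal by (9). Rule (R6) gives $n^{r+1}=0$ for all ghosts, hence $N^{r+1}=0$ by polarization.

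In $L$, multiplication by a nonnegative element preserves the lattice operations. If $a\wedge b=0$ and $c\ge0$, then
$$0\le ca\wedge b\le(1+c)(a\wedge b)=0.$$
So $L$ is an $f$-ring. If $a^2=0$, write $|a|=\bar k$ with $k\in K$. Then $k^2\in K\cap N=\{0\}$, and (Cancel) with $x=k$, $y=-k$ gives $k=0$.

(ii) By (R5) and (1),
$$\pi_{\bar ke}(kn)=k\,\pi_en\qquad(k\in K,\ n\in N).\tag{10}$$
Replace $k$ by $1+\lambda k$ with $\lambda>0$. By (2), the projection $\pi_{e+\lambda\bar ke}$ does not depend on $\lambda$. Comparing coefficients of $\lambda$ gives
$$\pi_{e+\bar ke}=\pi_e,\qquad \pi_e(kn)=k\pi_en.$$
Thus $\pi_e$ is $A$-linear and $\pi_{\bar ke}\le\pi_e$. By symmetry, $\pi_{\bar ke}\le\pi_{\bar k}$.

By (Cancel) and (1),
$$kn=0\ \Longrightarrow\ \pi_{\bar k}n=0.\tag{11}$$
Now (10) says that $k(\pi_e-\pi_{\bar ke})n=0$. So (11) gives $\pi_{\bar k}\pi_e=\pi_{\bar k}\pi_{\bar ke}=\pi_{\bar ke}$.

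(iii) By (ii), $AN_0\subset N_0$ and $KK_0\subset K_0$, so $I$ is an ideal. By (ii), (8) and (9), $D$ is a totally ordered domain.

Suppose $st\in I$ with, say, $s>0$ in $D$, and put $k=\rho(s)$. By (3) and (7), $k\beta t=0$ for some $\beta\in\mathcal U$. Then $\pi_{\bar k}\beta t=0$ by (11). Since $\pi_{\bar k}\beta\in\mathcal U$, this contradicts the choice of $\mathcal U$. $\square$

## C Proofs of completeness

### C.1 Soundness

Evaluate programs at $x+\varepsilon$ in $\mathbb R[\varepsilon_1,\dots,\varepsilon_p]/(\varepsilon)^{r+1}$, where $\rho(a)=a$ if the constant term of $a$ is positive and $\rho(a)=0$ otherwise. Then $P\simeq_rQ$ means that the results agree for every $x$. So $\simeq_r$ is a congruence.

In this algebra, $\vee$ returns the first argument whose constant term is largest. Also, $\mathrm{zero}(a)$ equals $a$ if the constant term of $a$ vanishes, and $0$ otherwise. This gives (R1)–(R7) and (Prune), and (R8) when $r=1$. If $\rho(a)b=0$, then either $\rho(a)=0$, or $\rho(a)$ is invertible and $b=0$. This gives (Cancel). Hence derivable equalities are AD-equivalences in Theorems 1–3.

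For the converses, let $A$ be the set of programs modulo derivable equality. It suffices to show that every program $t\simeq_r0$ is zero in $A$.

### C.2 ReLU networks and products

**Proof of Theorem 1:** We first show that $\mathcal F(t)=0$ implies $t\in N$. Replace each additive constant $c$ by $c\,\rho(x_0)$, where $x_0$ is a new variable. The resulting function vanishes for $x_0>0$ by homogeneity, and hence for $x_0\le0$ by continuity. By (F1) it vanishes identically on $L$. Taking $x_0=\bar1\ge0$ gives $\bar t=0$.

Suppose $t\neq0$ and apply Proposition 2. By (3), $t$ is congruent modulo $I$ to one of its branches, an affine form $q$ in the inputs. This branch is specified by finitely many strict or weak affine inequalities, which the images of the inputs satisfy in $D$.

By (8) and (9), $1>0$ in $D$. Fourier–Motzkin elimination therefore shows that these inequalities have a real solution. At that point $t$ follows the same branch, so $q$ has zero value and zero gradient. Thus $q=0$ and $t\in I$, a contradiction.

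Without biases all forms are linear, and neither the constant $1$ nor (R4) is used. $\square$

**A local algebra.** The next two proofs share a construction. Let $t$ be a program whose class is a nonzero ghost, under the hypotheses of Lemma 1. Take the subalgebra of $A/I$ generated by the inputs and the subprograms of $t$, and localize it at the kernel of its map to $D$.

The result is a local $\mathbb R$-algebra $B$ with maximal ideal $\mathfrak n$. Its residue field $F$ is generated by the images in $D$ of the inputs and subprograms. By Lemma 1,
$$\mathfrak n^{r+1}=0,\qquad 0\neq t\in\mathfrak n.\tag{12}$$
Let $\iota:F\to B$ be a section given by (F3).

**Proof of Theorem 2:** The identity $\mathcal F(t)=0$ is a universal semialgebraic statement. By Lemma 1 and (F2) it holds in $L$, so $t\in N$.

Suppose $t\neq0$. By (3), $t$ equals in $B$ one of its branches, a polynomial $q$ in the inputs. The image $\eta\in D^p$ of the inputs satisfies the polynomial inequalities specifying this branch. At every real solution of these inequalities, the derivatives of $q$ of order at most $r$ vanish. By (F2), they also vanish at $\eta$.

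In $B$ the inputs are $\iota(\eta)+\nu$, where the coordinates of $\nu$ lie in $\mathfrak n$. Taylor's formula and $\mathfrak n^{r+1}=0$ give $t=q(\iota(\eta)+\nu)=0$. This contradicts (12). $\square$

### C.3 Log-exp programs

By (Prune) and soundness, $\rho(z)=0$ in $A$ if and only if $\mathcal F(z)\le0$. So $L$ is the algebra of functions computed by programs, ordered pointwise, and $N$ consists of the programs computing zero.

**Lemma 2 (Signs are realized).** *For any finitely many $f_i\in L$, there is $x\in\mathbb R^p$ such that each $f_i(x)$ has the same sign as $f_i$ has in $D$.*

**Proof:** We first show that, for $e,e'\ge0$ in $L$,
$$\{e>0\}\subset\{e'>0\}\ \Longrightarrow\ \pi_e\le\pi_{e'}.\tag{13}$$
We may assume $e\ne0$. For large $R$ and small $\tau>0$, put
$$\mu_R(\tau)=\min\{e'(x):\|x\|\le R,\ e(x)\ge\tau\}>0.$$
On a closed ball, $e$ and $e'$ are globally subanalytic. By (F4), $\mu_R(\tau)\sim c_R\tau^{\alpha(R)}$ with $\alpha(R)$ rational. The function $\alpha(R)=\lim_{\tau\downarrow0}\log\mu_R(\tau)/\log\tau$ is definable in $\mathbb R_{\exp}$. Being rational valued, it takes finitely many values. Let $j\ge1$ be an integer above all of them.

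The supremum of $e^j/e'$ on $\{e>0,\ \|x\|\le R\}$ is then finite, nondecreasing and definable in $R$. By (F4), $e^j\le he'$ on $\mathbb R^p$, where $h$ is a positive constant plus an iterated exponential of $1+\|x\|^2$. Since $h\in L$, Lemma 1 gives
$$\pi_e=\pi_{e^j}\le\pi_h\pi_{e'}\le\pi_{e'}.$$
This proves (13).

Now change signs so that each $f_i$ is positive or zero in $D$. Let $e$ be the minimum of $1$ and of the $(f_i)_+$ over the positive ones. Let $e'$ be the sum of the $|f_i|$ over the others. By (8), $\pi_e\in\mathcal U$ and $\pi_{e'}\notin\mathcal U$. By (13), some $x$ satisfies $e(x)>0=e'(x)$. $\square$

**Lemma 3 (Ax).** *Let $u_1,\dots,u_m$ be analytic on a connected open subset of a Euclidean space, and let $v_j=\exp u_j$. Let $F\supset\mathbb R(u,v)$ be a subfield of the field $\mathcal M$ of quotients of analytic functions. The $F$-linear relations among the forms*
$$\theta_j=dv_j/v_j-du_j\in\Omega_{F/\mathbb R}$$
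*are spanned by the vectors $a\in\mathbb Z^m$ for which $\sum_j a_ju_j$ is constant.*

**Proof:** Such vectors are relations. For the converse we may take $F=\mathcal M$, because a vector over $F$ which lies in the $\mathcal M$-span of integer vectors lies in their $F$-span.

A partial derivative $\partial$ acts on forms by $f\,dg\mapsto\partial f\,dg+f\,d(\partial g)$. It sends $\theta_j$ to $d(\partial v_j/v_j-\partial u_j)=0$. So the space of relations is stable under coordinatewise differentiation, and its reduced echelon basis has real entries.

Write a real relation as $\sum_i c_ia^{(i)}$, with integer vectors $a^{(i)}$ and with real $c_i$ linearly independent over $\mathbb Q$. By (F5), each $\prod_jv_j^{a^{(i)}_j}$ is algebraic over $\mathbb R$, hence constant. Its logarithm $\sum_ja^{(i)}_ju_j$ is constant too. $\square$

**Proof of Theorem 3:** Let $t\simeq0$, so that $t\in N$, and suppose $t\ne0$. We construct a derivation $B\to\mathfrak n$ which is the identity on $\mathfrak n$ and obeys the recursion of forward mode AD.

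*Step 1: exponentials of infinitesimals.* We claim that
$$w=0\text{ in }D\ \Longrightarrow\ \exp w\equiv1+w\pmod I.\tag{14}$$
By Lemma 2, $\exp(\pm w)-1$ is zero in $D$. By (R7) and (3),
$$\exp(\rho(\pm w))=1+\rho(\exp(\pm w)-1)\equiv1.$$
Also $\mathrm{zero}(w)\equiv w$ by (3). Now exponentiate $w+\rho(-w)=\rho(w)+\mathrm{zero}(w)$ and use (R8).

*Step 2: a manifold of executions.* List the inputs and subprograms of $t$ as $y=(y_1,\dots,y_s)$. Let $\eta$ be their image in $D^s$, so that $F=\mathbb R(\eta)$. Let $\mathfrak p$ be the prime ideal of polynomial relations of $\eta$.

Let $W\subset\mathbb R^s$ be the set of vectors $\bar y(x)$, $x\in\mathbb R^p$, on which $\mathfrak p$ vanishes and whose coordinates have the signs of those of $\eta$. Apply Lemma 2 to these coordinates, to finitely many generators of $\mathfrak p$, and to any polynomial outside $\mathfrak p$. It follows that the ideal of $W$ is exactly $\mathfrak p$.

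By (F4), $W$ is a finite union of connected analytic manifolds. The prime $\mathfrak p$ is the intersection of their ideals, so it equals one of them. Restricting to a connected chart of that manifold, we embed $F$ into a field of quotients of analytic functions.

*Step 3: the derivation.* Each $\exp$ or $\log$ node of $t$ gives a pair of subprograms $(u_j,v_j)$ with $v_j=\exp u_j$. This relation holds in $A$, and also on the manifold of Step 2. Each $v_j$ is invertible in $A$, so it is nonzero in $D$ and invertible in $B$.

Write $[b]\in F$ for the residue of $b\in B$, and put $\dot b=b-\iota([b])$. Since $\mathfrak n^2=0$, the ideal $\mathfrak n$ is an $F$-vector space. The map $b\mapsto\dot b$ is an $\mathbb R$-derivation into $\mathfrak n$, equal to the identity on $\mathfrak n$. Set
$$\omega_j=\dot v_j/[v_j]-\dot u_j\in\mathfrak n.$$

Suppose $a\in\mathbb Z^m$ and $\sum_j a_j[u_j]=c\in\mathbb R$. With $w=\sum_j a_ju_j-c$, formula (14) gives $\prod_jv_j^{a_j}=e^c(1+w)$ in $B$. Taking logarithmic derivatives yields $\sum_ja_j\omega_j=0$.

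By Lemma 3, the $\omega_j$ therefore satisfy every linear relation satisfied by the $\theta_j$. So $\theta_j\mapsto\omega_j$ extends to an $F$-linear map $\Omega_{F/\mathbb R}\to\mathfrak n$, which defines an $\mathbb R$-derivation $\delta:F\to\mathfrak n$. The derivation
$$\Delta b=\dot b-\delta[b]$$
is the identity on $\mathfrak n$ and satisfies $\Delta v_j=[v_j]\Delta u_j$ for all $j$.

*Step 4: conclusion.* By (3), each ReLU node equals in $B$ either its argument or $0$, according to the branch followed on $W$. So the $\Delta y_i$ obey the forward mode recursion along this branch, and
$$t=\Delta t=\sum_{l=1}^pG_l(\eta)\,\Delta x_l.$$
Here $G_l$ is the expression of the $l$-th AD partial derivative as a polynomial in the $y_i$ and the $1/v_j$. Since $t\simeq0$, it vanishes on $W$. Its numerator thus lies in $\mathfrak p$, and $G_l(\eta)=0$. Hence $t=0$ in $B$, contradicting (12). $\square$

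**Proof of Corollary 1:** Choose a point $a$ where $S-T$ has AD gradient $g\neq0$, and a vector $v$ with $\langle g,v\rangle=1$. For every program $z$,
$$(S-T)(a+v\,\mathrm{zero}(z))\simeq\mathrm{zero}(z).$$
This equality is derivable by Theorems 1–3. The new identity reduces its left side to $0$, so $\mathrm{zero}(z)=0$ becomes derivable.

In each of the three proofs we showed that $\mathcal F(t)=0$ implies $t\in N$. Then $t=\mathrm{zero}(t)$, which is now derivably zero. $\square$

## D Incompleteness of small identities

Let $d=2m\ge4$, let $J=\begin{pmatrix}0&I_m\\0&0\end{pmatrix}$, and put $q=\operatorname{tr}XYZ$. Set
$$V=\{(U_1JU_2^{-1},\ U_2JU_3^{-1},\ U_3JU_1^{-1}):U_1,U_2,U_3\in GL_d(\mathbb R)\}.$$
On $V$ one has $XY=YZ=ZX=0$.

**Lemma 4 (A rigid cubic).**

1. *A homogeneous polynomial of degree $1$, $2$ or $3$ whose gradient vanishes on $V$ is a scalar multiple of $q$.*
2. *If $q$ vanishes on a linear subspace of codimension $c$, then $3c\ge d^2$.*

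**Proof:** (i) Replacing $U_1$ by $U_1\operatorname{diag}(\lambda I_m,I_m)$ rescales $X$ alone, and similarly for $Y$ and $Z$. So the ideal of $V$ is homogeneous in each matrix separately. Each matrix ranges over all matrices of rank $m$, whose closure contains those of rank at most $2$. Hence the ideal contains no nonzero linear form, and no nonzero quadratic form in a single matrix.

Let $b,c$ be nonzero vectors with $b^Tc=0$. Choose $U_2$ with first column $c$ and such that the last row of $U_2^{-1}$ is $b^T$. Letting $U_1$ and $U_3^{-1}$ tend to suitable rank one matrices, we obtain any pair $(ab^T,ch^T)$ as a limit of pairs $(X,Y)$.

Consider a bilinear form in $(X,Y)$ vanishing on $V$. Its value at $(ab^T,ch^T)$ vanishes whenever $b^Tc=0$, so it is $b^Tc$ times a bilinear form in $(a,h)$. The form is therefore a linear function of $XY$. By cyclic symmetry, the quadrics vanishing on $V$ are spanned by the entries of $XY$, $YZ$ and $ZX$.

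The cases of degree $1$ and $2$ give the zero polynomial. A cubic whose partial derivatives lie in the above span is trilinear in $(X,Y,Z)$, and it equals
$$\operatorname{tr}(\phi(X)YZ)=\operatorname{tr}(X\psi(Y)Z)=\operatorname{tr}(XY\chi(Z))$$
for some linear maps $\phi,\psi,\chi$. Taking $X=I_d$, and then $Z=I_d$, gives $\psi(Y)=\phi(I_d)Y=Y\chi(I_d)$ for all $Y$. So $\psi$ is scalar.

(ii) Intersect the subspace with the three coordinate matrix spaces. This gives subspaces $H_1,H_2,H_3$, each of codimension at most $c$, and $q$ vanishes on their product. By (F6), some $X\in H_1$ has $d\operatorname{rank}X\ge d^2-c$.

The bilinear form $(Y,Z)\mapsto\operatorname{tr}XYZ$ has rank $d\operatorname{rank}X$. It vanishes on $H_2\times H_3$, so its rank is at most $2c$. Hence $d^2-c\le2c$. $\square$

**Proof of Theorem 4:** Let $E=\|XY\|^2+\|YZ\|^2+\|ZX\|^2$. Where $E>0$, the outer $\mathrm{zero}$ has a positive argument, so its AD gradient vanishes. Where $E=0$, both $\nabla E$ and $\nabla q$ vanish. Thus $P_d\simeq0$.

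Suppose that $P_d=0$ has a derivation from the listed rules. Let $\mathbb K\subset\mathbb R$ be a countable field containing its constants, and closed under $\exp$ and under $\log$ of positive elements. Choose $\xi\in V$ from matrices $U_i$ whose entries are algebraically independent over $\mathbb K$. A polynomial over $\mathbb K$ which vanishes at $\xi$ then vanishes on $V$.

*An invariant.* To each program $P$ with constants in $\mathbb K$, attach the germ $\langle P\rangle$ at $0$ of the branch it follows at $\tau\xi$ for small $\tau>0$. By induction, this germ is well defined and analytic, with Taylor coefficients in $\mathbb K$. Indeed, an analytic function of $\tau$ has constant sign for small $\tau>0$. Also $\langle P\rangle(0)=\mathcal F(P)(0)$ by continuity, so arguments of logarithms are positive at $0$.

Write $P\approx Q$ if $\mathcal F(P)=\mathcal F(Q)$ and the germs $\langle P\rangle$, $\langle Q\rangle$ agree up to order $3$. This is a congruence, because the branch of a ReLU depends only on the function computed by its argument. Since $\langle P_d\rangle=E+q$ has cubic part $q$, we have $P_d\not\approx0$. It remains to show that every rule instance in the derivation respects $\approx$.

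Valid identities without $\rho$, and instances of (Prune), preserve the germ exactly.

*Small identities.* Consider an instance $S(Q_1,\dots,Q_\ell)=T(Q_1,\dots,Q_\ell)$ of a valid identity, with $\ell<p/18=d^2/6$. Put $y=(\langle Q_1\rangle,\dots,\langle Q_\ell\rangle)$. The difference of the two germs is $G=R\circ y$, where $R$ is analytic near $y(0)$. It is the branch followed by $S-T$ at the points $y(\tau\xi)$ for small $\tau>0$.

By validity, $R$ and $\nabla R$ vanish at these points, and hence at $y(0)$. This has two consequences.

First, $G(0)=0$ and $\nabla G(\tau\xi)=0$. So the gradient of each homogeneous part of $G$ vanishes at $\xi$, and therefore on $V$. By Lemma 4(i), the Taylor polynomial of $G$ of order $3$ is $\lambda q$ for some real $\lambda$.

Second, Taylor's formula for $R$ gives $G=\sum_{i=1}^{\ell}a_ib_i$, with analytic germs $a_i,b_i$ vanishing at $0$. The cubic part of $G$ thus vanishes on the common kernel of their linear parts, which has codimension at most $2\ell$. Since $6\ell<d^2$, Lemma 4(ii) forces $\lambda=0$.

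Every step of the derivation therefore respects $\approx$. This gives $P_d\approx0$, a contradiction. $\square$
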